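# The Price of Discarding the History under One-bit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for bandits with logit feedback replace the maximum likelihood estimator by an online update, so that past observations need not be stored. We determine how closely any such update can solve the logistic regression problem it replaces. Let $d$ be the dimension, $T$ the number of rounds, and $\kappa$ the exponential of a bound on the true logits. On the observed actions, maximum likelihood has total excess loss $\widetilde O(d)$. We prove that in high dimension, with $M=\widetilde\Omega(d^2)$ bits of memory, the optimal excess loss is
$$\widetilde\Theta\Big(d+\frac dM\min\{T,\kappa d^2\}\Big).$$
The lower bound holds for well-specified labels and unlimited computation. It shows that a factor exponential in the parameter norm, which appears in the analysis of Zhang, Yang, Jin and Zhou (2015), is necessary for every estimator with polynomial memory. An exponential factor remains even for improper predictors. The upper bound is attained by a one-pass algorithm with a random buffer.

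## 1 Introduction

Learning from clicks is commonly modeled as follows. In round $t$, an action $x_t\in\mathbb R^d$ with $\|x_t\|_2\le1$ produces a label $y_t\in\{\pm1\}$ according to
$$\Pr[y_t=1\mid x_t]=\mu(x_t^\top w_*),\qquad \mu(s)=\frac1{1+e^{-s}},\tag{1}$$
where $w_*$ is an unknown point of $\mathcal W=\{w:\|w\|_2\le R\}$. The maximum likelihood estimator (MLE) solves
$$\min_{w\in\mathcal W}\sum_{t=1}^Tf_t(w),\qquad f_t(w)=\log\big(1+\exp(-y_tx_t^\top w)\big).\tag{2}$$

To avoid keeping the history, Zhang et al. (2015) approximate the solution of (2) by an online Newton step, which retains one vector and one matrix. Their main theorem bounds the error of this estimator on the past actions, and its proof does not depend on how the actions are chosen. Let $\bar f_t$ be the conditional expectation of $f_t$ over $y_t$, and define the *excess loss*
$$\mathcal E_T(w)=\sum_{t=1}^T\big(\bar f_t(w)-\bar f_t(w_*)\big).\tag{3}$$
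Their theorem gives $\mathcal E_T=\widetilde O(e^{2R}d)$, whereas the MLE has $\mathcal E_T=\widetilde O(d)$. Throughout, a tilde hides factors polynomial in $R$ and $\log(dT)$.

Later one-pass methods remove the exponential factor from the leading term of the regret. Their confidence regions, however, yield only $\mathcal E_T=\widetilde O(e^Rd)$. We ask whether a better update could close this gap.

We show that none can, and we find the tradeoff between memory and accuracy. Suppose $|x_t^\top w_*|\le B$ for all $t$, and put $\kappa=e^B$. If $R\ge3B$ and the dimension is at least polynomial in $R$, every estimator with $M$ bits of memory has worst-case excess loss
$$\widetilde\Omega\Big(\frac dM\min\{T,\kappa d^2\}\Big).$$
We give an algorithm that matches this bound simultaneously in $d$, $M$, $T$ and $\kappa$. In particular, an estimator that fits the past as well as the MLE needs memory that grows linearly with $T$ until $T$ reaches $\kappa d^2$.

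The hard instance first shows many items that are almost never clicked. It then shows an item that is clicked half of the time, obtained from an earlier item by erasing about half of its features. To fit both items, the estimator needs the erased features. Nothing in the first phase reveals which item should have been remembered.

## 2 Related Work

### 2.1 Logistic Bandits

The algorithms of Filippi et al. (2010), Faury et al. (2020), Abeille et al. (2021) and Lee et al. (2024) use the MLE and store all observations. Up to a constant, our $\kappa$ is the quantity $\kappa_{\mathcal X}$ of Abeille et al.

The online approach of Zhang et al. (2015) was developed by Jun et al. (2017), Faury et al. (2022) and Zhang et al. (2025). The last of these keeps $O(d^2)$ numbers and obtains a confidence ellipsoid of squared radius $\widetilde O(d)$. This is consistent with our lower bound. The ellipsoid weights each action by the slope of $\mu$ estimated when the action arrived. That slope can be $1/\kappa$, so a later iterate can badly mispredict an old action at little cost in this norm.

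### 2.2 Online and Stochastic Logistic Regression

Hazan et al. (2014) show that proper learners cannot have logarithmic regret with polynomial dependence on $R$ when labels need not follow the model. Improper prediction removes that obstacle (Foster et al., 2018; Jézéquel et al., 2020). Our obstacle is a different one: the labels follow (1), the MLE succeeds, and improper prediction does not remove the exponential factor.

For i.i.d. data, Frostig et al. (2015) compete with the empirical risk minimizer in one pass. Our lower bounds use actions whose distribution changes over time.

### 2.3 Space Lower Bounds

The closest lower bound is that of Dagan et al. (2019). They prove that fitting a stream by a linear separator or by linear regression needs $\Omega(d^2)$ bits, and they point out that few online mistakes do not imply small training error. Our tradeoff concerns memory above $d^2$, where least squares can already be solved.

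For logistic regression with arbitrary labels and no norm bound, Munteanu et al. (2018) prove a nearly linear space lower bound. Woodruff and Yasuda (2023) and Dexter et al. (2024) bound the space needed to approximate loss values to relative error, in terms of a measure of separability. We require only a good parameter of bounded norm, allow additive error, and draw labels from the model. To our knowledge, no superquadratic lower bound or matching tradeoff was known for this problem.

Hiding one vector among many nearly orthogonal ones is a standard device in streaming (Agarwal and Sharathkumar, 2010) and in logistic bandits (Dong et al., 2019). What we add is the erasure construction. It makes the identity of the hidden action independent of the first phase, and it forces the estimator to keep $\widetilde\Omega(d)$ bits about a typical action.

## 3 Estimation with Bounded Memory

This section gives the model, the algorithm and the results, and ends with the treatment of finite precision.

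### 3.1 The Setting

The numbers $T$ and $R\ge B\ge1$ are known, and $\kappa=e^B$. An instance is *admissible* if $w_*\in\mathcal W$, $\|x_t\|_2\le1$ and $|x_t^\top w_*|\le B$ for all $t$. The actions are supplied to the estimator. In our upper bounds they may depend on earlier labels and coin tosses. In our lower bounds they form a fixed sequence.

An *$M$-bit algorithm* has a state in $\{0,1\}^M$. Its next state is an arbitrary measurable function of the current state, $t$, $(x_t,y_t)$ and a random seed. Its output is a function of the last state and the seed. The seed does not count toward memory.

We write $c,C$ for positive absolute constants, and $L=\log(dRT/\delta)$ for a confidence level $\delta\in(0,1/3)$. Let $\mathrm{kl}(r,s)$ be the Kullback–Leibler divergence $D_{KL}(\mathrm{Ber}(\mu(r))\,\|\,\mathrm{Ber}(\mu(s)))$, and let $s_t^*=x_t^\top w_*$. Then
$$\mathcal E_T(w)=\sum_{t=1}^T\mathrm{kl}(s_t^*,x_t^\top w).$$

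A standard argument shows that $\mathcal E_T$ also measures suboptimality in (2).

**Lemma 1.** *Let $G_T(w)=\sum_tf_t(w)-\min_{w'\in\mathcal W}\sum_tf_t(w')$. With probability at least $1-\delta$,*
$$\tfrac12\mathcal E_T(w)-CRdL\le G_T(w)\le\tfrac32\mathcal E_T(w)+CRdL,\qquad\forall w\in\mathcal W.$$
*In particular, the MLE has excess loss $O(RdL)$.*

### 3.2 The Algorithm

The algorithm maintains a confidence ellipsoid, which controls all errors of size at most one in the logit. Larger errors can occur only on actions that had high leverage when they arrived. We keep a random sample of these actions with their fitted logits, and use it to select a point of the ellipsoid.

For a buffer size $m\ge2\log(1/\delta)$, set
$$\gamma=R^2+1+2\log\tfrac1\delta+240Rd\log(1+T),\qquad \Lambda=200\kappa R^2\gamma,$$
$$T_1=\min\{T,\,2\Lambda d\log(2+T)\},\qquad p=\min\{1,\,m/(4T_1)\}.$$

**Algorithm 1: Online estimation with a random buffer**

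1. Set $w_1=0$ and $Z_1=V_1=I$. The buffer is empty.
2. For $t=1,\dots,T$, observe $(x_t,y_t)$ and do the following.
   - Compute
   $$w_{t+1}=\arg\min_{w\in\mathcal W}\ f_t(w)+\tfrac12\|w-w_t\|_{Z_t}^2,\qquad s_t=x_t^\top w_{t+1}.\tag{4}$$
   - Set $Z_{t+1}=Z_t+\frac{\mu'(s_t)}{4R}x_tx_t^\top$ and $V_{t+1}=V_t+x_tx_t^\top$.
   - Call the round *marked* if $\|x_t\|_{V_t^{-1}}^2\ge1/\Lambda$. Draw a fresh coin $\xi_t\sim\mathrm{Ber}(p)$. If the round is marked, $\xi_t=1$, and the buffer has fewer than $m$ entries, store $(x_t,s_t)$.
   - Round the state as in Section 3.4.
3. Let $\mathcal A$ be the set of stored rounds and $\mathcal C=\{w\in\mathcal W:\|w-w_{T+1}\|_{Z_{T+1}}^2\le\gamma\}$. Output
$$\widehat w\in\arg\min_{w\in\mathcal C}\sum_{t\in\mathcal A}\mathrm{kl}(s_t,x_t^\top w).\tag{5}$$

The implicit update (4) with local curvature follows Faury et al. (2022). Sawarni et al. (2024) use a similar leverage threshold to select warm-up rounds, and sampling by online leverage appears in Cohen et al. (2016). The new step is the refit (5) from a small fraction of the marked rounds, together with its analysis.

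### 3.3 Theoretical Guarantees

Our main result is the following lower bound.

**Theorem 1.** *Let $B\ge5$, $R\ge3B$, $d\ge CR^3$ and $M\ge d$. For every $M$-bit algorithm with output $\widehat w\in\mathcal W$, there is an admissible instance on which, with probability at least $1/2$,*
$$\mathcal E_T(\widehat w)\ge\frac{c\,d}{R^2M}\min\Big\{T,\frac{\kappa d^2}{R^4}\Big\}-1.$$

Algorithm 1 matches it.

**Theorem 2.** *Let $M\ge Cd^2L^2$ and $m=\lfloor cM/(dL)\rfloor$. Algorithm 1 is an $M$-bit algorithm. On every admissible instance, with probability at least $1-4\delta$,*
$$\mathcal E_T(\widehat w)\le CR^5L\,d+CR^7L^4\,\frac dM\min\{T,\kappa d^2\}.$$

**Corollary 3.** *Let $B\ge5$, $R\ge3B$, $d\ge CR^3$, $T\ge d^2$ and $M\ge Cd^2\log^2T$. The minimax expected excess loss of $M$-bit algorithms with output in $\mathcal W$ is*
$$\widetilde\Theta\Big(d+\frac dM\min\{T,\kappa d^2\}\Big).$$

When $R=3B$, the hidden factors are polylogarithmic in $\kappa$ and $T$. We note three consequences.

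- With the $\widetilde\Theta(d^2)$ memory of an online Newton step and $T\ge\kappa d^2$, the optimal excess loss is $\widetilde\Theta(\kappa d)$.
- Matching the $\widetilde O(d)$ guarantee of the MLE takes $\widetilde\Theta(\min\{T,\kappa d^2\})$ bits.
- Under the assumptions of Zhang et al. (2015), which bound only the two norms, we may take $B=R/3$. Any estimator with memory polynomial in $d$, $R$ and $\log T$ then has worst-case excess loss at least $e^{R/3}/\mathrm{poly}(d,R)-1$. By Lemma 1, its suboptimality in (2) is also exponential in $R$ when $d=\Theta(R^3)$.

The factor $\kappa/M$ remains if the output need not be a parameter vector.

**Theorem 4.** *Let $B\ge5$, $R\ge6B$, $d\ge CR^3$ and $M\ge1$. For every $M$-bit algorithm whose output is a function $\widehat p:\mathbb R^d\to[0,1]$, there is an admissible instance on which*
$$\mathrm E\sum_{t=1}^T\big(\widehat p(x_t)-\mu(s_t^*)\big)^2\ge\frac cM\min\Big\{T,\frac{\kappa d}{R^2}\Big\}-1.$$

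### 3.4 Implementation Issues

Problems (4) and (5) are convex, and their sizes are bounded in terms of $d$ and $m$.

To count bits, let $\epsilon$ be a power of two of order $(2dRT)^{-C}$. At the end of each round, we round the entries of $w_{t+1}$, $Z_{t+1}$, $V_{t+1}$ and any newly stored pair toward zero, to multiples of $\epsilon$. We then add $d\epsilon I$ to both matrices. The vector stays in $\mathcal W$, and each matrix increases by between $0$ and $2d\epsilon I$ in the semidefinite order.

All entries are $O(R+T)$, so the state occupies $O((d+m)dL)$ bits. The function $\mathrm{kl}$ is $O(R)$-Lipschitz on $[-R,R]^2$. Hence, for $C$ large enough:

- **(R1)** Each rounding increases $\|w_{t+1}-w_*\|_{Z_{t+1}}^2$ by at most $1/T$.
- **(R2)** The total added to either matrix by rounding is at most $I/2$. Thus $Z_{T+1}\preceq(1+T)I$ and $V_{T+1}\preceq(2+T)I$.
- **(R3)** Rounding changes the objective in (5) by at most $1/2$, uniformly on $\mathcal W$.

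## 4 Analysis

We prove the theorems here and leave routine lemmas to the appendix. Mutual information is denoted by $\mathrm I$ and measured in nats. We use the Hellinger metric $h$ on logits, given by
$$h^2(r,s)=\sum_{y=\pm1}\big(\sqrt{\mu(yr)}-\sqrt{\mu(ys)}\big)^2\le2.$$

**Lemma 2.** *For all real $r,s$, with $\tau=|r-s|$:*

- (a) $e^{-|s|}/4\le\mu'(s)\le e^{-|s|}$ *and* $\mu'(r)\le e^\tau\mu'(s)$;
- (b) $\mu'(r)\tau^2/(2+\tau)\le\mathrm{kl}(r,s)\le\frac12e^\tau\min\{\mu'(r),\mu'(s)\}\tau^2$;
- (c) $h^2(r,s)\le\mathrm{kl}(r,s)\le\min\{\tau,\ \tau^2/8,\ (2+\tau)h^2(r,s)\}$;
- (d) $\mu'(r)\le2\mu'(s)+4h^2(r,s)$.

### 4.1 Proof of Theorem 1

Put $k=d-1$, $b=B-1$ and
$$\rho=\frac k{100R^2},\qquad N=\Big\lceil\frac M\rho\Big\rceil,\qquad T_0=\min\Big\{\frac T2,\frac{\kappa k\rho}{15B^2}\Big\},\qquad n=\Big\lfloor\frac{T_0}N\Big\rfloor.$$
The assumptions give $\rho\ge1$ and $N\le2M/\rho$. We will find an instance on which $\mathcal E_T(\widehat w)\ge n/25$ with probability at least $1/2$. This suffices because $n\ge\rho T_0/(2M)-1$. We may assume $n\ge1$, so that $N\le T_0\le e^Bd^2$.

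**The instance.** Draw $\theta,z_1,\dots,z_N$ independently and uniformly from $\{\pm1/\sqrt k\}^k$. Draw an independent uniform index $J\in\{1,\dots,N\}$. Define
$$\phi(z)=\big(-1/\sqrt3,\ \sqrt{2/3}\,z\big),\qquad w_*=\big(\sqrt3\,b,\ \sqrt6\,b\,\theta\big).$$
Then $\|w_*\|_2=3b\le R$, $\|\phi(z)\|_2\le1$ whenever $\|z\|_2\le1$, and
$$\phi(z)^\top w_*=-b+2b\langle z,\theta\rangle.$$

Let $u=(\theta+z_J)/2$ and $v=(\theta-z_J)/2$. Thus $u$ is obtained from $z_J$ by erasing the coordinates where it disagrees with $\theta$, and $u-z_J=v$. Given $(J,u)$, the vector $v$ has independent uniform signs on the erased coordinates and is zero elsewhere.

In the first phase, each of $\phi(z_1),\dots,\phi(z_N)$ is presented $n$ times. In the second, $\phi(u)$ is presented $n$ times. This takes $(N+1)n\le T$ rounds, and all remaining actions are zero. With $\zeta_i=2b\langle z_i,\theta\rangle$, the logits are
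$$\phi(z_i)^\top w_*=-b+\zeta_i,\qquad \phi(u)^\top w_*=-b+2b\|u\|_2^2=\zeta_J/2.\tag{6}$$

Let $\mathcal G$ be the event that $|\zeta_i|\le1$ for all $i$. On $\mathcal G$ the instance is admissible. By Hoeffding's inequality and $d\ge CR^3$,
$$\Pr[\mathcal G^c]\le2N\exp\big(-k/(8b^2)\big)\le1/4.$$
For the analysis, we generate the first-phase labels with each $\zeta_i$ clipped to $[-1,1]$. This changes nothing on $\mathcal G$.

**The erased coordinates are forgotten.** The next lemma is the only place where the memory bound is used.

**Lemma 3.** *For every value of the seed, $\mathrm I(v;\widehat w\mid J,u)\le2\rho$.*

Fix the seed and consider the event
$$\mathcal F=\big\{\widehat w^\top(\phi(u)-\phi(z_J))>1/2\big\},\qquad\text{where }\ \phi(u)-\phi(z_J)=(0,\sqrt{2/3}\,v).$$
Let $P$ be the law of $(J,u,v,\widehat w)$. Let $Q$ be the law obtained by resampling $v$ independently of $\widehat w$, given $(J,u)$. Since $\|\widehat w\|_2\le R$, Hoeffding's inequality gives
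$$Q(\mathcal F)\le\exp\big(-3k/(16R^2)\big)\le e^{-18\rho}.$$
By Lemma 3 and data processing,
$$2\rho\ge D_{KL}(P\|Q)\ge18\rho\,P(\mathcal F)-\log2.$$
Hence $P(\mathcal F)\le1/6$.

Averaging over the seed gives $\Pr[\mathcal G\cap\mathcal F^c]>1/2$. We can therefore fix a realization of $(\theta,z_1,\dots,z_N,J)$ in $\mathcal G$ for which $\mathcal F^c$ has probability at least $1/2$.

**The excess loss.** By (6) and $b\ge4$, the true click probability of $\phi(u)$ exceeds that of $\phi(z_J)$ by at least $\mu(-1/2)-\mu(-3)>0.33$. On $\mathcal F^c$, the corresponding difference under $\widehat w$ is at most $1/8$, because $\mu$ is increasing and $1/4$-Lipschitz.

The absolute prediction errors $e_1,e_2$ at these two actions thus satisfy $e_1+e_2\ge1/5$. Each action occurs at least $n$ times, so Pinsker's inequality gives
$$\mathcal E_T(\widehat w)\ge2n(e_1^2+e_2^2)\ge n/25.\qquad\blacksquare$$

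### 4.2 Proof of Lemma 3

Let $S$ be the state after the first phase. By (6), the later actions and the distribution of their labels depend only on $u$. Therefore
$$\mathrm I(v;\widehat w\mid J,u)\le\mathrm I(v;S\mid J,u)\le\mathrm I(u,v;S\mid J)=\mathrm I(\theta,z_J;S\mid J).$$
The index $J$ is independent of $(\theta,z_1,\dots,z_N,S)$, so the last quantity equals
$$\mathrm I(\theta;S)+\frac1N\sum_{i=1}^N\mathrm I(z_i;S\mid\theta).\tag{7}$$

The $z_i$ are independent given $\theta$. Hence $\sum_i\mathrm I(z_i;S\mid\theta)\le\mathrm I(z_{1:N};S\mid\theta)\le M$, and the second term of (7) is at most $\rho$.

Let $Y$ collect the first-phase labels. The state $S$ is a function of $(z_{1:N},Y)$, and $z_{1:N}$ is independent of $\theta$. Thus $\mathrm I(\theta;S)\le\mathrm I(\theta;Y\mid z_{1:N})$. This is at most the expected divergence of the conditional law of $Y$ from any fixed reference law. Take as reference independent labels with logit $-b$, and write $\bar\zeta_i$ for the clipped offsets. Lemma 2(a,b) and $\mathrm E\zeta_i^2=4b^2/k$ give
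$$\mathrm I(\theta;S)\le n\sum_{i=1}^N\mathrm E\,\mathrm{kl}(-b+\bar\zeta_i,-b)\le Nn\cdot\frac e2\,e^{-b}\cdot\frac{4b^2}k\le\frac{15T_0B^2}{\kappa k}\le\rho.\qquad\blacksquare$$

### 4.3 Proof of Theorem 2

We use three lemmas. The first controls both the ellipsoid and the fitted logits. Its ellipsoid bound is of the type proved by Faury et al. (2022) and Zhang et al. (2025).

**Lemma 4.** *With probability at least $1-\delta$,*
$$\|w_{T+1}-w_*\|_{Z_{T+1}}^2+\sum_{t=1}^T\mathrm{kl}(s_t,s_t^*)\le\gamma.$$

A union bound over a net of $\mathcal W$ would lose a factor $d$ in the tradeoff. Since the ellipsoid handles small errors, it is enough to cover the logits at unit scale, where the covering number does not depend on $d$. The next lemma is the familiar construction of covers from mistake bounds (Zhang, 2002; Ben-David et al., 2009).

**Lemma 5.** *There is a family of at most $(2T+1)^{R^2}$ sequences $q=(q_1,\dots,q_T)$, with $q_t$ a function of $x_1,\dots,x_t$, that has the following property. For every sequence of actions and every $w\in\mathcal W$, some member satisfies $|q_t-x_t^\top w|\le1$ for all $t$.*

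**Lemma 6.** *Let $g_t\in[0,K]$ be determined before $\xi_t$ is drawn. Each of the following holds with probability at least $1-\delta$:*
$$\sum_t\xi_tg_t\le2p\sum_tg_t+K\log\tfrac1\delta,\qquad p\sum_tg_t\le2\sum_t\xi_tg_t+2K\log\tfrac1\delta.$$

**The good event.** Since $a\le2\log(1+a)$ on $[0,1]$, the matrix determinant lemma and (R2) give
$$\sum_t\|x_t\|_{V_t^{-1}}^2\le2\log\det V_{T+1}\le2d\log(2+T).$$
So at most $T_1$ rounds are marked.

For each sequence $q$ of Lemma 5, define
$$g_t(q)=\mathbf 1[t\text{ is marked}]\cdot\min_{|s-q_t|\le1}h^2(s_t^*,s)\in[0,2].$$
By Lemma 6 and a union bound, with probability at least $1-4\delta$ the conclusion of Lemma 4 holds together with the following three statements.

First, at most $2pT_1+\log(1/\delta)\le m$ marked rounds have $\xi_t=1$. Hence $\mathcal A$ consists of exactly these rounds.

Second, since $\mathrm{kl}(s_t,s_t^*)\le2R$,
$$\sum_{t\in\mathcal A}\mathrm{kl}(s_t,s_t^*)\le2p\gamma+2R\log\tfrac1\delta.\tag{8}$$

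Third, for every $q$,
$$p\sum_{t=1}^Tg_t(q)\le2\sum_{t\in\mathcal A}g_t(q)+CR^2L.\tag{9}$$

We work on this event, on which $w_*\in\mathcal C$. Write $\Delta=\widehat w-w_*$ and $\widehat s_t=x_t^\top\widehat w$.

**What the ellipsoid controls.** Both $\widehat w$ and $w_*$ lie in $\mathcal C$, so $\|\Delta\|_{Z_{T+1}}^2\le4\gamma$. This gives $\sum_t\mu'(s_t)(x_t^\top\Delta)^2\le16R\gamma$. By Lemma 2(c,d), Lemma 4 and $|x_t^\top\Delta|\le2R$,
$$\sum_t\mu'(s_t^*)(x_t^\top\Delta)^2\le32R\gamma+16R^2\gamma\le48R^2\gamma.\tag{10}$$
As $\mu'(s_t^*)\ge1/(4\kappa)$, (R2) yields
$$\|\Delta\|_{V_t}^2\le6R^2+192\kappa R^2\gamma\le\Lambda,\qquad\forall t.$$
By the Cauchy–Schwarz inequality, every round with $|x_t^\top\Delta|>1$ is marked.

**What the buffer controls.** Choose $q$ with $|q_t-\widehat s_t|\le1$ for all $t$, and write $g_t=g_t(q)$. Then $g_t\le h^2(s_t^*,\widehat s_t)$. The triangle inequality, Lemma 2(c), the optimality of $\widehat w$ in (5), and (R3) give
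$$\sum_{t\in\mathcal A}g_t\le2\sum_{t\in\mathcal A}\big(\mathrm{kl}(s_t,s_t^*)+\mathrm{kl}(s_t,\widehat s_t)\big)\le4\sum_{t\in\mathcal A}\mathrm{kl}(s_t,s_t^*)+2.$$
With (8) and (9), we obtain
$$\sum_{t=1}^Tg_t\le16\gamma+CR^2L/p.\tag{11}$$

**Combining the two bounds.** We claim that in every round
$$h^2(s_t^*,\widehat s_t)\le122\,g_t+60\,\mu'(s_t^*)(x_t^\top\Delta)^2.\tag{12}$$
If $|x_t^\top\Delta|\le1$, this follows from Lemma 2(b,c).

Otherwise the round is marked. Let $s$ attain the minimum defining $g_t$, so that $|s-\widehat s_t|\le2$. By Lemma 2(b,c,d),
$$h^2(s,\widehat s_t)\le2e^2\mu'(s)\le30\mu'(s_t^*)+60g_t.$$
Now (12) follows from $h^2(s_t^*,\widehat s_t)\le2g_t+2h^2(s,\widehat s_t)$ and $(x_t^\top\Delta)^2>1$.

Lemma 2(c) and (10)–(12) give
$$\mathcal E_T(\widehat w)\le4R\sum_th^2(s_t^*,\widehat s_t)\le CR^3(\gamma+L/p).$$
It remains to substitute
$$\gamma\le CR^2dL,\qquad \frac1p\le1+\frac{CT_1dL}M,\qquad T_1\le CR^4L^2\min\{T,\kappa d^2\}.$$
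The memory bound was shown in Section 3.4. $\blacksquare$

### 4.4 Proof of Lemma 4

Consider round $t$ before rounding. First-order optimality in (4) gives
$$\|w_{t+1}-w_*\|_{Z_t}^2\le\|w_t-w_*\|_{Z_t}^2+2\langle\nabla f_t(w_{t+1}),w_*-w_{t+1}\rangle.$$
For either label, the inner product equals $f_t(w_*)-f_t(w_{t+1})-\mathrm{kl}(s_t,s_t^*)$. Also, $\mu'(s_t)(s_t-s_t^*)^2/(4R)\le\mathrm{kl}(s_t,s_t^*)$ by Lemma 2(b). With $X_t=f_t(w_*)-f_t(w_{t+1})$, we obtain
$$\|w_{t+1}-w_*\|_{Z_{t+1}}^2+\mathrm{kl}(s_t,s_t^*)\le\|w_t-w_*\|_{Z_t}^2+2X_t.$$
Summing and using (R1), the quantity in the lemma is at most $R^2+1+2\sum_tX_t$.

The iterate $w_{t+1}$ depends on $y_t$. We handle this by normalizing over the two labels, as in Mourtada and Gaïffas (2022). Let $s_t^\pm$ be the value that $s_t$ would take if $y_t=\pm1$. Given the past and $x_t$,
$$\mathrm E\,e^{X_t}=\nu_t,\qquad\text{where }\ \nu_t=1+\mu(s_t^+)-\mu(s_t^-).$$
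Thus $\prod_te^{X_t}/\nu_t$ has mean one. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_tX_t\le\log\tfrac1\delta+\sum_t\log\nu_t.$$

Let $\ell_t=\|x_t\|_{Z_t^{-1}}^2\le1$. Testing the optimality condition of (4) at $w_t$ gives $\|w_{t+1}-w_t\|_{Z_t}\le\sqrt{\ell_t}$ for either label. Therefore $|s_t^+-s_t^-|\le2\ell_t\le2$, and Lemma 2(a) implies
$$\log\nu_t\le2e^2\mu'(s_t)\ell_t\le15\mu'(s_t)\ell_t.$$
The determinant argument of Section 4.3 gives
$$\sum_t\frac{\mu'(s_t)\ell_t}{4R}\le2\log\det Z_{T+1}\le2d\log(1+T).$$
Hence $2\sum_tX_t\le2\log(1/\delta)+240Rd\log(1+T)$. $\blacksquare$

### 4.5 Proof of Theorem 4

An improper predictor could memorize $\phi(u)$ as an exception. We therefore replace this action by many actions that resemble $\phi(z_J)$.

Keep $k$, $b$ and $\phi$ from Section 4.1, and set
$$N=200M,\qquad T_0=\min\Big\{\frac T2,\frac{\kappa k}{6000B^2}\Big\},\qquad n=\lfloor T_0/N\rfloor.$$
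It suffices to prove a lower bound of $0.08n$, and we may assume $n\ge1$.

**The instance.** Draw $\theta,z_1,\dots,z_N,J$ as before. Take $w_*=(\sqrt3\,b,2\sqrt6\,b\,\theta)$, whose norm is $\sqrt{27}\,b\le R$. Let $U$ be the set of coordinates on which $z_J$ and $\theta$ agree. Let $z_1',\dots,z_N'$ equal $z_J$ on $U$ and have fresh uniform entries $\pm1/\sqrt k$ elsewhere. We present each $\phi(z_i)$ for $n$ rounds, then each $\phi(z_i')$ for $n$ rounds, and then zeros.

The logits in the two phases are $-b+\zeta_i$ and $b+\zeta_i'$, where
$$\zeta_i=4b\langle z_i,\theta\rangle,\qquad\zeta_i'=4b\big(\langle z_i',\theta\rangle-\tfrac12\big).$$
Each offset is $4b$ times a centered average of $k$ independent signs, so its second moment is at most $16b^2/k$. Let $\mathcal G$ be the event that all offsets lie in $[-1,1]$. On $\mathcal G$ the instance is admissible. Since $N\le e^Bd$,
$$\Pr[\mathcal G^c]\le4N\exp\big(-k/(32b^2)\big)\le1/10.$$

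Let $P$ be the law of the experiment with offsets clipped to $[-1,1]$. Let $Q$ be its law when the labels are generated with all offsets equal to zero. By Lemma 2(a,b),
$$D_{KL}(P\|Q)\le2Nn\cdot\frac e2\,e^{-b}\cdot\frac{16b^2}k\le\frac1{50}.$$
So $P$ and $Q$ are within $1/10$ in total variation.

**Two actions look alike.** Fix the seed and work under $Q$. Let $S$ be the state after the first phase and $S'$ the final state. Put $H=(J,U,z_J|_U)$, and let $J'$ be a fresh uniform index.

The pair $(J,U)$ is independent of $(z_{1:N},S)$. Given $H$, the vectors $z_i'$ are independent of one another and of $(z_J,S)$, and each has the same law as $z_J$. Consequently,
$$\mathrm I(z_J;S'\mid H)\le\mathrm I(z_J;S\mid H)\le\frac1N\sum_i\mathrm I(z_i;S)\le\frac MN,$$
$$\mathrm I(z'_{J'};S'\mid H)\le\frac1N\sum_i\mathrm I(z_i';S'\mid H)\le\frac MN.$$
By Pinsker's inequality, the laws of $(H,S',z_J)$ and $(H,S',z'_{J'})$ are each within $1/20$ of one common law, in which the last component is resampled given $H$. Thus
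$$D=\widehat p(\phi(z'_{J'}))-\widehat p(\phi(z_J))\in[-1,1]$$
satisfies $\mathrm E_QD\le1/10$.

**The prediction error.** Average over the seed. Passing from $Q$ to $P$ and then conditioning on $\mathcal G$ each change the mean of $D$ by at most $2/10$. Hence $\mathrm E_P[D\mid\mathcal G]\le1/2$.

Fix an instance in $\mathcal G$ and indices $J,J'$ for which the mean of $D$ is at most $1/2$. The true click probabilities of the two actions differ by at least $\mu(3)-\mu(-3)>0.9$. Their absolute prediction errors therefore have expected sum at least $0.4$, and their squared errors have expected sum at least $0.08$. Each action occurs at least $n$ times. $\blacksquare$

## 5 Conclusions

We have determined how much accuracy is lost when logistic regression on one-bit feedback is solved in one pass with bounded memory. In high dimension and over long horizons, the optimal excess loss is $\widetilde\Theta(d+\kappa d^3/M)$. An exponential factor in the fit of an online estimator is therefore a consequence of discarding the history.

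Our lower bounds concern estimators that must work for every sequence of actions. They do not bound the regret of a learner that chooses its own actions from a fixed set.

Two questions remain open. The tradeoff is tight in $\kappa$ when $R\ge3B$, but in terms of $R$ alone we locate the exponential factor only between $e^{R/3}$ and $e^R$. For improper predictors, we have not determined the optimal power of $d$.

## Appendix A. Proof of Lemma 1

Fix $w\in\mathcal W$ and let
$$Y_t=f_t(w)-f_t(w_*)-\mathrm{kl}(s_t^*,x_t^\top w)=\big(\mu(s_t^*)-\mathbf 1[y_t=1]\big)\,x_t^\top(w-w_*).$$
These are martingale differences with $|Y_t|\le2R$. By Lemma 2(b), their conditional variances are at most $4R\,\mathrm{kl}(s_t^*,x_t^\top w)$.

Take $\lambda=\pm1/(8R)$. The inequality $e^a\le1+a+a^2$ on $[-1,1]$ bounds the conditional mean of $e^{\lambda Y_t}$ by $\exp(|\lambda|\,\mathrm{kl}(s_t^*,x_t^\top w)/2)$. Hence, with probability at least $1-\delta'$,
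$$\Big|\sum_tY_t\Big|\le\tfrac12\mathcal E_T(w)+8R\log(2/\delta').$$

Take a union bound over a $1/T$-net of $\mathcal W$ of size at most $(3RT)^d$. Both $\sum_tf_t$ and $\mathcal E_T$ are $T$-Lipschitz. So for some $\Gamma=O(RdL)$ and all $w\in\mathcal W$,
$$\tfrac12\mathcal E_T(w)-\Gamma\le G_T(w)-G_T(w_*)\le\tfrac32\mathcal E_T(w)+\Gamma.$$
Applying the left inequality to the MLE gives $0\le G_T(w_*)\le\Gamma$, and the lemma follows.

## Appendix B. Proof of Lemma 2

These facts are standard; see Bach (2010) for the use of self-concordance. Part (a) follows from $\mu'(s)=e^{-|s|}/(1+e^{-|s|})^2$ and $|\mu''|\le\mu'$.

For (b), combine (a) with
$$\mathrm{kl}(r,s)=\tau^2\int_0^1(1-a)\,\mu'(r+a(s-r))\,da$$
and
$$\int_0^1(1-a)e^{-a\tau}\,da=\frac{e^{-\tau}+\tau-1}{\tau^2}\ge\frac1{2+\tau}.$$

In (c), the bound $\tau^2/8$ follows from the same integral and $\mu'\le1/4$. The likelihood ratio of the two Bernoulli laws is at most $e^\tau$, which gives the bound $\tau$. The remaining bounds are the general inequalities $h^2\le D_{KL}\le(2+\log V)h^2$, valid when the likelihood ratio is at most $V$ (Yang and Barron, 1998).

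For (d), the identity $\mu'(s)=\mu(s)\mu(-s)$ gives $|\sqrt{\mu'(r)}-\sqrt{\mu'(s)}|\le\sqrt2\,h(r,s)$. The claim follows by squaring.

## Appendix C. Proofs of Lemmas 5 and 6

For Lemma 5, fix $w$ and start from $w'=0$. In round $t$, as long as $|x_t^\top(w-w')|>1$, replace $w'$ by $w'+\sigma x_t$, where $\sigma$ is the sign of $x_t^\top(w-w')$. Then set $q_t=x_t^\top w'$.

Each replacement decreases $\|w-w'\|_2^2$ by more than one, so there are at most $R^2$ replacements. Record their rounds and signs in a list. There are at most $(2T+1)^{R^2}$ lists, and for a fixed list $q_t$ is a function of $x_1,\dots,x_t$.

For Lemma 6, note that $\mathrm Ee^{a\xi_t}\le e^{2pa}$ and $\mathrm Ee^{-a\xi_t}\le e^{-pa/2}$ for $a\in[0,1]$. Take $a=g_t/K$ and apply Markov's inequality to the two resulting supermartingales.

## Appendix D. Proof of Corollary 3

For the upper bound, apply Theorem 2 with $\delta=1/T$, and use $\mathcal E_T\le2RT$ on the failure event.

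For the lower bound, by Theorem 1 it suffices to prove the classical bound $\Omega(d)$. Draw $w_*$ uniformly from $\{\pm1/\sqrt d\}^d$ and present each coordinate vector $d$ times, followed by zeros. By Lemma 2(c), flipping one sign changes the law of the data by divergence at most $1/2$, and hence by total variation at most $1/2$.

Any estimator therefore gets each sign wrong with probability at least $1/4$. By Lemma 2(b), a wrong sign costs at least $d\,\mathrm{kl}(1/\sqrt d,0)\ge\mu'(1)/3\ge1/16$. Thus $\mathrm E\,\mathcal E_T(\widehat w)\ge d/64$.
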